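\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hr}{\hat\rho_\epsilon}

\title{Estimation of low rank density matrices by Pauli measurements:\\ a short proof by tensor powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia (2017) proved that a Dantzig estimator recovers a low rank density matrix from random Pauli measurements at the minimax rate, up to logarithms, in all Schatten norms and in Kullback-Leibler divergence. The hard part of the proof is a uniform bound for an empirical process on the nuclear norm ball. It rests on Talagrand's inequality, Dudley's entropy bound and a covering estimate obtained by duality of entropy numbers.

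We prove such a bound in about a page from the Hoeffding and matrix Bernstein inequalities. The square of an expectation value is approximated by a sum of linear functions of tensor powers of the state, and for a linear function one matrix inequality controls all states at once. Xia's oracle inequality and convergence rates follow in full, with $\log^3m\log^3n$ reduced to $\log m\log^2n$. We also give a self-contained proof of the minimax lower bounds. The lower bound in Kullback-Leibler divergence is proved for rank at least two and shown to be false for rank one.
\end{abstract}

\noindent\textbf{Keywords:} quantum state tomography, low rank, Schatten $p$-norms, Dantzig estimator.

\section{Introduction}

Write $\HH_m$ for the $m\times m$ Hermitian matrices, and put
\[
\cS_m:=\{S\in\HH_m: S\succeq0,\ \tr S=1\},\qquad \cS_{m,r}:=\{S\in\cS_m:\rank(S)\le r\}.
\]
The elements of $\cS_m$ are the \emph{density matrices}, or states. In \emph{quantum state tomography} with Pauli measurements, one draws $n$ random Pauli matrices $P_1,\dots,P_n$, measures each on $K$ copies of an unknown $\rho\in\cS_{m,r}$, and estimates $\rho$ from the outcomes.

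Gross \cite{gross} proved exact recovery from noiseless data using a dual certificate. Liu \cite{liu} proved the restricted isometry property for $n\gtrsim mr\log^6m$, which allows the results of Cand\`es and Plan \cite{cp} on the matrix Dantzig selector to be applied. Minimax rates were studied by Koltchinskii and Xia \cite{kx,xk}. Xia \cite{xia} then showed that a single Dantzig estimator satisfies a low rank oracle inequality and, for suitable $K$, attains these rates up to logarithms in every Schatten norm. These results, Theorems 4.1 and 4.2 of \cite{xia}, do not assume $n\gtrsim mr$. They are the main subject of this paper.

Both theorems depend on comparing $n^{-1}\sum_i\tr(AP_i)^2$ with its mean, uniformly over the nuclear norm ball. In \cite[Lemma 6]{xia} this is done with Talagrand's concentration inequality, symmetrization, Dudley's integral and a peeling argument. The covering numbers in the integral are quoted from \cite{gmpt,aubrun,liu}, where they come from the duality theory of entropy numbers in Banach spaces. We know of no simpler proof of the two theorems in the literature.

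Our argument uses none of these tools. Measuring $P$ on $k$ copies of a state $\sigma$ produces $k$ independent signs with mean $x=\tr(\sigma P)$. The expectation of any function of these signs is \emph{linear} in $\sigma^{\otimes k}$. The matrix Bernstein inequality therefore controls its empirical average for all $\sigma$ at once, at a cost equal to the size of the function times the logarithm of the dimension, $k\log m$. Now $x^2$ can be estimated from coin tosses by a rule which, when it stops after $k$ tosses, returns a number of size $O(k^{-1}\log n)$. The factors $k$ and $k^{-1}$ cancel, and only $O(\log n)$ values of $k$ occur. The details are in Section~\ref{sec:key}.

The ingredients have precedents. For sampled Fourier matrices, Bourgain \cite{bourgain} and Haviv and Regev \cite{hr} split a squared coefficient according to its magnitude and approximate it by random sampling, with more samples for smaller magnitudes. This is the closest earlier argument. Burstein, Iosevich and Krause \cite{bik} obtain a sharper Fourier bound by entropic descent. These proofs concern vectors, and they construct and count finite families of approximants. Amplification on $k$ copies at a price $k\log m$ is familiar in quantum learning theory \cite{achkn}. Bri\"et and Gopi \cite{bg} combine tensor powers with matrix concentration to bound Gaussian widths. Choosing a sample size from a pilot sample goes back to Stein \cite{stein}. Our contribution is to combine these ideas so that no family of approximants is needed.

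\section{Backgrounds and preliminaries}

\subsection{Notations}

We write $\ip AB=\tr(AB)$ and $\|\cdot\|_p$ for the Schatten $p$-norm, so that $\|\cdot\|_\infty$ is the operator norm. The Euclidean norm of a vector is $|\cdot|$. The von Neumann entropy and the Kullback-Leibler divergence are
\[
V(S):=-\ip S{\log S},\qquad K(S\|S'):=\ip S{\log S-\log S'},
\]
the latter being infinite unless $\ker S'\subset\ker S$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. When a tuning constant $C_1$ is present, they may depend on it. In all upper bounds $m,n\ge2$, and
\[
L:=\log m\,\log^2n .
\]

\subsection{Pauli sampling and the Binomial observation model}

Let $m=2^b$ with $b\ge1$. The $m^2$ \emph{Pauli matrices} are the $b$-fold tensor products of $I_2,\sigma_x,\sigma_y,\sigma_z$. Each squares to $I$, and after division by $\sqrt m$ they form an orthonormal basis of $\HH_m$. Let $\Pi$ be the uniform distribution on that basis. For a uniformly distributed Pauli matrix $P$,
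\begin{equation}\label{parseval}
\E\ip AP^2=m^{-1}\|A\|_2^2,\qquad \|A\|_{L_2(\Pi)}^2:=\E\ip A{P/\sqrt m}^2=m^{-2}\|A\|_2^2 .
\end{equation}

\begin{assump}[Binomial observation model]\label{model}
The matrices $P_1,\dots,P_n$ are independent uniform Pauli matrices. Given these, the outcomes $O_{ik}\in\{-1,1\}$, $i\le n$, $k\le K$, are independent with means $\ip\rho{P_i}$. The data are
\[
X_i:=\frac{P_i}{\sqrt m},\qquad Y_i:=\frac1{K\sqrt m}\sum_{k=1}^KO_{ik},\qquad i=1,\dots,n,
\]
and their law is $\PP_\rho$.
\end{assump}

Observing $Y_i$ is equivalent to observing the Binomial count of the outcomes $+1$.

\subsection{Some useful lemmas}

The facts in this subsection are standard. The upper bounds quote only two results. One is Hoeffding's inequality \cite{hoeffding}: the average of $N$ independent signs differs from its mean by more than $s$ with probability at most $2e^{-Ns^2/2}$. The other is the matrix Bernstein inequality.

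\begin{lemma}[{\cite[Theorem 1.4]{tropp}}]\label{bern}
Let $W_1,\dots,W_N\in\HH_D$ be independent and centered, with $\|W_i\|_\infty\le U$ and $\E W_i^2\preceq vI$. For $s>0$,
\[
\PP\Big\{\Big\|\frac1N\sum_iW_i\Big\|_\infty\ge s\Big\}\le2D\exp\Big(-\frac{Ns^2}{2v+2Us/3}\Big).
\]
\end{lemma}

It has the following relative form, a variant of the Ahlswede--Winter bound \cite{aw}.

\begin{lemma}\label{rel}
Let $M,M_1,\dots,M_n\in\HH_D$ be i.i.d.\ with $0\preceq M\preceq UI$. Let $0<\eta\le1$ and $u>0$. With probability at least $1-e^{-u}$, for all $\Sigma\in\cS_D$,
\[
\Big|\frac1n\sum_i\ip\Sigma{M_i}-\E\ip\Sigma M\Big|\le\eta\,\E\ip\Sigma M+\frac{3U(u+\log(2D))}{\eta n}.
\]
\end{lemma}

\begin{proof}
Put $a:=3U(u+\log(2D))/(\eta^2n)$, $B:=\E M+aI$ and $W_i:=B^{-1/2}M_iB^{-1/2}$. Then $0\preceq W_i\preceq(U/a)I$ and $\E W_i\preceq I$, so $\E W_i^2\preceq(U/a)I$. Apply Lemma~\ref{bern} to $W_i-\E W_i$, with both parameters equal to $U/a$ and with $s=\eta$. With probability at least $1-e^{-u}$ we get $-\eta B\preceq n^{-1}\sum_iM_i-\E M\preceq\eta B$. Take the inner product with $\Sigma$.
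\end{proof}

The next lemma is a version of \cite[Lemma 3]{xia}.

\begin{lemma}\label{cone}
If $S,S'\in\cS_m$ and $\rank(S)\le s$, then $\|S'-S\|_1\le2s^{1-1/p}\|S'-S\|_p$ for $1\le p\le\infty$.
\end{lemma}

\begin{proof}
The quadratic form of $S'-S$ is nonnegative on $\ker S$, so $S'-S$ has at most $s$ negative eigenvalues. Since its trace is zero, their absolute values sum to $\|S'-S\|_1/2$. Apply H\"older's inequality.
\end{proof}

\begin{lemma}\label{klein}
For $S,S'\in\cS_m$ we have $K(S\|S')\ge\|\sqrt S-\sqrt{S'}\|_2^2$. In particular, for every $B\succ0$,
\begin{equation}\label{gibbs}
V(S)\le-\ip S{\log B}+\log\tr B .
\end{equation}
\end{lemma}

\begin{proof}
Let $(\mu_i,e_i)$ and $(\nu_j,e_j')$ be the eigenpairs of $S$ and $S'$. The array $w_{ij}=|e_i^*e_j'|^2$ is doubly stochastic. Since $\log y\le y-1$, we have $\mu\log(\mu/\nu)\ge2\mu-2\sqrt{\mu\nu}$. Hence
\[
K(S\|S')=\sum_{i,j}w_{ij}\mu_i\log\frac{\mu_i}{\nu_j}\ge2-2\ip{\sqrt S}{\sqrt{S'}}=\|\sqrt S-\sqrt{S'}\|_2^2 .
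\]
For \eqref{gibbs}, take $S'=B/\tr B$.
\end{proof}

\section{Minimax lower bounds}

We first state the lower bounds against which the estimator is measured. Nothing in Section~\ref{sec:dantzig} depends on them.

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{xia}}]\label{lower}
Under Assumption~\ref{model}, let $1\le r\le m$ and $\delta:=m/\sqrt{nK}$. For all $1\le p\le\infty$,
\begin{equation}\label{lowp}
\inf_{\hat\rho}\sup_{\rho\in\cS_{m,r}}\PP_\rho\Big\{\|\hat\rho-\rho\|_p\ge c\big(r^{1/p}\delta\wedge\delta^{1-1/p}\wedge1\big)\Big\}\ge\frac1{10}.
\end{equation}
If $r\ge2$, then also, for estimators with values in $\cS_m$,
\begin{equation}\label{lowkl}
\inf_{\hat\rho}\sup_{\rho\in\cS_{m,r}}\PP_\rho\big\{K(\rho\|\hat\rho)\ge c(r\delta\wedge1)\big\}\ge\frac1{10}.
\end{equation}
\end{theorem}

\begin{remark}
The restriction $r\ge2$ is not stated in \cite{xia}, but it is necessary. Fix $m$ and $K$, let $n\to\infty$, and let $\rho$ have rank one. Apply \eqref{oracle} below with $t=\log n$, $S=\rho$ and the smallest permitted $\epsilon$. With probability at least $1-1/n$ it gives $\|\hr-\rho\|_2^2=O(n^{-1}\log n)$, uniformly in $\rho$. A rank one state $\tilde\rho$ nearest to $\hr$ in $\|\cdot\|_2$ then satisfies $1-\ip\rho{\tilde\rho}=\frac12\|\tilde\rho-\rho\|_2^2=O(n^{-1}\log n)$. For the estimator $\check\rho:=(1-1/n)\tilde\rho+I/(mn)$ we obtain
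\[
K(\rho\|\check\rho)\le-\log(1-1/n)+(1-\ip\rho{\tilde\rho})\log(mn)=O(n^{-1}\log^2n)=o(\delta).
\]
So \eqref{lowkl} fails for $r=1$, whatever positive constants are used.
\end{remark}

\section{Dantzig estimator and its convergence rates}\label{sec:dantzig}

\subsection{Dantzig estimator}

The estimator of \cite{xia} is the state of largest entropy that satisfies the Dantzig constraint:
\begin{gather*}
\hr:=\arg\max\{V(S):S\in\Lambda(\epsilon)\},\\
\Lambda(\epsilon):=\Big\{S\in\cS_m:\Big\|\frac1n\sum_{i=1}^n\big(Y_i-\ip S{X_i}\big)X_i\Big\|_\infty\le\epsilon\Big\}.
\end{gather*}
If $\Lambda(\epsilon)$ is empty, $\hr$ is an arbitrary state. This does not happen on the events considered below. The standard choice of the parameter is
\begin{equation}\label{eps}
\epsilon=\frac{C_1}m\sqrt{\frac{\log(2m)}{nK}},\qquad C_1\ge10 .
\end{equation}

\subsection{Oracle inequality and Schatten $p$-norm rates}

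\begin{theorem}[{cf.\ \cite[Theorem 4.1]{xia}}]\label{main}
Under Assumption~\ref{model}, let $\rho\in\cS_{m,r}$, $t\ge1$ and $\epsilon\ge\frac7m\sqrt{\frac{t+\log(2m)}{nK}}$. With probability at least $1-e^{-t}$,
\begin{equation}\label{oracle}
\|\hr-\rho\|_{L_2(\Pi)}^2\le\inf_{S\in\cS_m}\Big\{2\|S-\rho\|_{L_2(\Pi)}^2+C\rank(S)\Big(m^2\epsilon^2+\frac{(t+L)^2}{n^2}\Big)\Big\}.
\end{equation}
If $\epsilon$ is given by \eqref{eps}, then with probability at least $1-\frac1{2m}$,
\begin{align}
\|\hr-\rho\|_{L_2(\Pi)}^2&\le Cr\Big(\frac{\log(2m)}{nK}+\frac{L^2}{n^2}\Big),\label{l2}\\
K(\rho\|\hr)&\le Crm\Big(\sqrt{\frac{\log(2m)}{nK}}+\frac Ln\Big)\log n .\label{kl}
\end{align}
\end{theorem}

\begin{theorem}[{cf.\ \cite[Theorem 4.2]{xia}}]\label{schatten}
Under Assumption~\ref{model}, let $\rho\in\cS_{m,r}$, let $\epsilon$ be given by \eqref{eps}, and put
\[
\omega:=\frac{m\sqrt L}{\sqrt{n(K\wedge m)}} .
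\]
With probability at least $1-\frac1{2m}$, for all $1\le p\le\infty$,
\begin{equation}\label{sp}
\|\hr-\rho\|_p\le C\big(r^{1/p}\omega\wedge\omega^{1-1/p}\big)\wedge2 .
\end{equation}
The same holds if $K$ is replaced by $K\wedge m$ in \eqref{eps}.
\end{theorem}

\begin{remark}
These statements contain those of \cite{xia}, which have $\log^3m\log^3n$ in place of both $L$ and $\sqrt L$, and $\log(Kmn)$ in place of the last factor of \eqref{kl}. For $K\lesssim m$, the bounds \eqref{sp} and \eqref{lowp} agree up to a factor of order $\sqrt L$.
\end{remark}

\section{Discussion}

\begin{enumerate}
\item The main simplification is the proof of Lemma~\ref{key}, which replaces \cite[Lemma 6]{xia} and the covering estimate behind it. Dyadic scales are still present, but only as the sample sizes of a rule for estimating one real number. Uniformity over matrices comes entirely from Lemma~\ref{rel}, and the matrix Bernstein inequality is needed for the noise in any case.

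\item A matrix of rank at most $r$ satisfies $\|A\|_1^2\le r\|A\|_2^2$. Hence Lemma~\ref{key} gives the restricted isometry property on such Hermitian matrices, with distortion $2\eta$ and probability at least $1-e^{-t}$, once
\[
n\ge C\eta^{-2}mr\,(t+\log m\log^2n).
\]
For fixed $\eta$ and $t$, it is enough to take $n$ of order $mr\log^3m$, compared with $mr\log^6m$ in \cite{liu}. We do not claim that this is optimal. For Fourier matrices, three logarithms appear in \cite{hr} and two in \cite{bik}.

\item For Theorem~\ref{lower} we keep the Fano argument and the family of mixed states used in \cite{kx,xia}. The gain there is more modest. An explicit product state and a short computation replace two quoted results, namely \cite[Lemma 9]{kx} and Pajor's packing bound \cite{pajor}.
\end{enumerate}

\section{Proofs}

\subsection{Proof of the minimax lower bounds}

The Gaussian comparison in the following proof is a known device; see \cite{bhlsw}.

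\begin{lemma}\label{pack}
For $1\le s\le d/2$ there are at least $e^{ds/10}$ orthogonal projectors of rank $s$ in $\mathbb C^d$, any two of which satisfy $\|Q-Q'\|_2^2\ge s/5$.
\end{lemma}

\begin{proof}
Let $G$ be a $d\times s$ standard complex Gaussian matrix, with polar decomposition $G=U(G^*G)^{1/2}$, and put $Q=UU^*$. By unitary invariance $U$ is independent of $G^*G$, so $\E(GG^*\mid U)=dQ$. For a fixed projector $Q'$ of rank $s$, Jensen's inequality gives
\[
\E e^{d\ip Q{Q'}/2}\le\E e^{\|Q'G\|_2^2/2}=2^{s^2}.
\]
Therefore
\[
\PP\{\|Q-Q'\|_2^2<s/5\}=\PP\{\ip Q{Q'}>0.9s\}\le2^{ds/2}e^{-0.45ds}\le e^{-ds/10}.
\]
As $Q'$ ranges over a maximal separated family, these events cover the sample space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $vv^*$ be the $b$-th tensor power of the rank one state $\frac12\big(I_2+(\sigma_x+\sigma_y+\sigma_z)/\sqrt3\big)$, a magic state of \cite{bk}. For $0\le\kappa\le1$ put $\rho_\kappa:=(1-\kappa)vv^*+\kappa I/m$. Then $\ip{\rho_\kappa}P^2\le1/3$ for every Pauli matrix $P\ne I$, while $P=I$ gives the same outcome in every state. The divergence between signs with means $x$ and $y$ is at most their $\chi^2$-divergence $(x-y)^2/(1-y^2)$. So by \eqref{parseval},
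\[
D_{KL}(\PP_S\|\PP_{\rho_\kappa})\le\frac{3nK}{2m}\|S-\rho_\kappa\|_2^2=\frac{3m}{2\delta^2}\|S-\rho_\kappa\|_2^2 .
\]
Suppose that states $S_1,\dots,S_N$, $N\ge2$, satisfy for some $\kappa$
\begin{equation}\label{fano}
\frac{3m}{2\delta^2}\max_j\|S_j-\rho_\kappa\|_2^2\le\frac13\log N .
\end{equation}
The mutual information between a uniform index $j$ and the data is then at most $\frac13\log N$. By Fano's inequality \cite{ct}, the probability $q$ of guessing $j$ satisfies $q\log N-h(q)\le\frac13\log N$, where $h$ is the binary entropy. Since $h(q)<\frac12\log2$ for $q\ge0.9$, this forces $q<0.9$. Hence, in any metric and for any estimator, there is a $j$ under which the error is at least half the minimal distance of the family with probability at least $1/10$. We apply this to three families.

\emph{Pure states.} Let $\kappa=(\delta\wedge1)/4$. By comparison of volumes, the unit ball of $v^\perp$ contains $N\ge4^{m-1}\ge2^m$ points $u$ at mutual distances at least $1/2$. Put
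\[
\psi_u:=\sqrt{1-\kappa^2|u|^2}\,v+\kappa u,\qquad S_u:=\psi_u\psi_u^* .
\]
Then $\|S_u-\rho_0\|_2^2\le2\kappa^2$, so \eqref{fano} holds with center $\rho_0$. The component of $S_uv$ in $v^\perp$ is within $\kappa^3\le\kappa/16$ of $\kappa u$. Hence $\|S_u-S_{u'}\|_p\ge\|S_u-S_{u'}\|_\infty\ge3\kappa/8$. This proves \eqref{lowp} if $r\le2$ or $\delta\ge1$.

\emph{Mixed states, $m\ge4$ and $r\ge2$.} Put $w=r\wedge\delta^{-1}$, $s=\lceil w/4\rceil$ and $\kappa=(s\delta\wedge1)/8$. Then $s\le r-1$, $s\le m/4$ and $\kappa\ge w\delta/32$. Take the projectors of Lemma~\ref{pack} in $v^\perp$, and set
\[
S_Q:=(1-\kappa)vv^*+\kappa Q/s\in\cS_{m,r}.
\]
We have $\|S_Q-\rho_\kappa\|_2^2\le\kappa^2/s$, and \eqref{fano} holds because $3ms/128\le(m-1)s/30$. For $Q\ne Q'$,
\[
\|\sqrt{S_Q}-\sqrt{S_{Q'}}\|_2^2=\frac\kappa s\|Q-Q'\|_2^2\ge\frac\kappa5\ge\frac{r\delta\wedge1}{160},
\]
which gives \eqref{lowkl} by Lemma~\ref{klein}. Next, $Q-Q'$ has operator norm at most $1$ and rank at most $2s$, so $s/5\le\|Q-Q'\|_1\le(2s)^{1-1/p}\|Q-Q'\|_p$. If $\delta<1$, then $s\le w$, and
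\[
\|S_Q-S_{Q'}\|_p\ge\frac\kappa{10}s^{1/p-1}\ge\frac{\delta w^{1/p}}{320}=\frac{r^{1/p}\delta\wedge\delta^{1-1/p}}{320}.
\]
This proves the remaining cases of \eqref{lowp}.

\emph{The case $m=r=2$ of \eqref{lowkl}.} With $\kappa=(\delta\wedge1)/4$, the two states $\rho_0,\rho_\kappa$ satisfy \eqref{fano} and $\|\sqrt{\rho_0}-\sqrt{\rho_\kappa}\|_2^2\ge\kappa/2$. Apply Lemma~\ref{klein} again.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Both upper bounds follow from the next lemma, which is proved in Section~\ref{sec:key}.

\begin{lemma}\label{key}
Let $P,P_1,\dots,P_n\in\HH_m$ be i.i.d.\ with $\|P\|_\infty\le1$. Let $0<\eta\le1$ and $t>0$. With probability at least $1-e^{-t}$, for all $A\in\HH_m$,
\[
\Big|\frac1n\sum_{i=1}^n\ip A{P_i}^2-\E\ip AP^2\Big|\le\eta\,\E\ip AP^2+C\,\frac{t+L}{\eta n}\,\|A\|_1^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $A:=\hr-\rho$, $\lambda:=2m^2\epsilon$, and
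\[
\cR B:=\frac mn\sum_i\ip B{P_i}P_i,\qquad \Xi:=\frac1n\sum_i\big(Y_i-\ip\rho{X_i}\big)X_i .
\]
The constraint defining $\Lambda(\epsilon)$ reads $\|\Xi-m^{-2}\cR(S-\rho)\|_\infty\le\epsilon$.

\emph{Two events.} Given the $P_i$, the matrix $m\Xi$ is the average of the $nK$ independent centered matrices $(O_{ik}-\ip\rho{P_i})P_i$. Lemma~\ref{bern} with $U=2$ and $v=1$ gives $\PP\{\|m\Xi\|_\infty>s\}\le2me^{-nKs^2/5}$ for $s\le2$, and for $s>2$ the probability is zero. Take $s=m\epsilon/2$. With probability at least $1-e^{-t}/2$ we get $\|\Xi\|_\infty\le\epsilon/2$. Then $\rho$ and all states near it belong to $\Lambda(\epsilon)$, and
\begin{equation}\label{noise}
\|\cR A\|_\infty\le\lambda .
\end{equation}
Put $\gamma:=Cm(t+L)/n$ with $C\ge1$ large enough. By Lemma~\ref{key} and \eqref{parseval}, for each fixed $\eta\in(0,1]$, with probability at least $1-e^{-t}/2$,
\begin{equation}\label{design}
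|\ip{\cR B-B}B|\le\eta\|B\|_2^2+\frac\gamma\eta\|B\|_1^2\qquad\text{for all }B\in\HH_m .
\end{equation}
We work on the intersection of these events, with $\eta=1/2$.

\emph{Oracle inequality.} By \eqref{noise}, $\ip{\cR A}A\le\lambda\|A\|_1$. Together with \eqref{design} and $\|A\|_1\le2$, this gives
\begin{equation}\label{basic}
\|A\|_2^2\le2\lambda\|A\|_1+4\gamma\|A\|_1^2\le\tau\|A\|_1,\qquad\tau:=2\lambda+8\gamma .
\end{equation}
Let $S\in\cS_m$ have rank $s$, and put $d=\|S-\rho\|_2$. Lemma~\ref{cone} gives
\[
\|A\|_1\le\|\hr-S\|_1+\|\rho-S\|_1\le2\sqrt s\,(\|A\|_2+2d).
\]
Hence
\[
\|A\|_2^2\le2\tau\sqrt s\,(\|A\|_2+2d)\le\tfrac12\|A\|_2^2+d^2+6s\tau^2 .
\]
So $\|A\|_2^2\le2d^2+12s\tau^2$, and division by $m^2$ gives \eqref{oracle}. The choice $t=\log(2m)$, $S=\rho$ gives \eqref{l2}.

\emph{Kullback-Leibler divergence.} We first check the usual Pythagorean inequality for an entropy maximizer (cf.\ \cite{csiszar}). Take a positive definite $S\in\Lambda(\epsilon)$; such states exist arbitrarily near $\rho$. For $0<u<1$ the state $S_u=(1-u)\hr+uS$ is feasible. By maximality and \eqref{gibbs},
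\[
V(\hr)\ge V(S_u)\ge(1-u)V(\hr)-u\ip S{\log S_u}.
\]
Thus $-\ip S{\log S_u}\le V(\hr)$. The left side is at least $\lambda_{\min}(S)\log(1/\lambda_{\min}(S_u))$, so the eigenvalues of $S_u$ stay away from zero as $u\to0$. Hence $\hr\succ0$. Letting $u\to0$ and then $S\to\rho$, we obtain
\[
K(\rho\|\hr)\le V(\hr)-V(\rho).
\]
Now let $B=\rho+I/n$. Then $V(\rho)\ge-\ip\rho{\log B}$ and $\|\log B\|_\infty\le\log n$. Applying \eqref{gibbs} to $\hr$ gives
\[
K(\rho\|\hr)\le-\ip A{\log B}+\log(1+m/n)\le\|A\|_1\log n+m/n .
\]
Finally, Lemma~\ref{cone} and \eqref{basic} give $\|A\|_1^2\le4r\|A\|_2^2\le4r\tau\|A\|_1$, so $\|A\|_1\le4r\tau$. With $t=\log(2m)$ this proves \eqref{kl}.
\end{proof}

\subsection{Proof of Theorem~\ref{schatten}}

Keep the notation above, with $t=\log(2m)$. Suppose first that $\gamma\le1$, and use \eqref{design} with $\eta=\sqrt\gamma$. Since $\|B\|_2\le\|B\|_1$, it gives $|\ip{\cR B-B}B|\le2\sqrt\gamma\|B\|_1^2$ for all $B$. The map $\cR$ is self-adjoint, so polarization gives $|\ip{\cR B-B}{B'}|\le4\sqrt\gamma$ whenever $\|B\|_1,\|B'\|_1\le1$. By duality and \eqref{noise}, with probability at least $1-\frac1{2m}$,
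\[
\|A\|_\infty\le\|\cR A\|_\infty+\|\cR A-A\|_\infty\le\lambda+4\sqrt\gamma\,\|A\|_1 .
\]
If $\gamma>1$, the resulting bound on $\|A\|_\infty$ is trivial. For either choice of $\epsilon$ we have $\lambda+\sqrt\gamma\lesssim\omega$, so $\|A\|_\infty\lesssim\omega$. Lemma~\ref{cone} gives $\|A\|_1\le2r\|A\|_\infty\wedge2$. Now \eqref{sp} follows from $\|A\|_p\le\|A\|_1^{1/p}\|A\|_\infty^{1-1/p}$ and $\|A\|_p\le\|A\|_1$.\qed

\subsection{Proof of Lemma~\ref{key}}\label{sec:key}

Put
\[
J:=\lceil\log_4n\rceil,\qquad\ell:=\lceil2\log(6Jn)\rceil,\qquad k_j:=3\cdot4^j\ell\quad(1\le j\le J).
\]
Let $\E_x$ denote expectation over independent signs $z_1,z_2,\dots$ with mean $x\in[-1,1]$.

\begin{lemma}\label{coins}
There are functions $f_j:\{-1,1\}^{k_j}\to[0,49\cdot4^{-j}]$, $1\le j\le J$, such that
\[
\Big|\sum_{j=1}^J\E_xf_j-x^2\Big|\le\frac2n\qquad\text{for all }x\in[-1,1].
\]
\end{lemma}

\begin{proof}
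Deal the signs in turn into three rows, and let $\alpha_j,\beta_j,\beta_j'$ be the averages of the first $4^j\ell$ signs of the three rows. The first row selects the sample size and the other two estimate $x^2$. Namely, let $T$ be the first $j\in\{1,\dots,J-1\}$ with $|\alpha_j|\ge2\cdot2^{-j}$, or $T=J$ if there is none, and put $Z:=\beta_T\beta_T'$. The rows are independent, so $\E_xZ=x^2$. Define
\[
f_j:=\mathbf 1\{T=j\}\,\min\{(\beta_j\beta_j')_+,\,49\cdot4^{-j}\}.
\]
This is a function of the first $k_j$ signs, and it does not involve $x$.

By Hoeffding's inequality, outside an event of probability at most $6Je^{-\ell/2}\le1/n$, the averages $\alpha_j,\beta_j,\beta'_j$ are within $2^{-j}$ of $x$ for every $j\le J$. Assume this is so. Then $|x|\le6\cdot2^{-T}$: this is trivial if $T=1$, and otherwise follows from $|\alpha_{T-1}|<2\cdot2^{-(T-1)}$. Hence $|Z|\le49\cdot4^{-T}$, and $\sum_jf_j=Z_+$. If $T<J$, then $|x|\ge2^{-T}$, so $\beta_T$ and $\beta_T'$ cannot have opposite signs and $Z\ge0$. If $T=J$, then $Z\ge-\frac14(\beta_J-\beta_J')^2\ge-4^{-J}\ge-1/n$. In both cases $|\sum_jf_j-Z|\le1/n$.

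On the exceptional event we still have $|\sum_jf_j-Z|\le|Z|\le1$. Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Put $\tilde P:=P\oplus(-P)\in\HH_{2m}$ and
\[
M_j(P):=\sum_{z\in\{-1,1\}^{k_j}}f_j(z)\bigotimes_{a=1}^{k_j}\frac{I+z_a\tilde P}2 .
\]
The tensor products are positive semi-definite and sum to the identity. Hence $0\preceq M_j(P)\preceq49\cdot4^{-j}I$, in dimension $(2m)^{k_j}$.

By homogeneity it suffices to consider $\|A\|_1=1$. Split $A=A_+-A_-$ into its positive and negative parts. Then $\sigma:=A_+\oplus A_-$ is a state, and $\ip\sigma{\tilde P}=\ip AP$. Writing $g_j(x):=\E_xf_j$, we have
\begin{equation}\label{lift}
\ip{\sigma^{\otimes k_j}}{M_j(P)}=\sum_zf_j(z)\prod_{a=1}^{k_j}\frac{1+z_a\ip AP}2=g_j(\ip AP).
\end{equation}

For each $j$, apply Lemma~\ref{rel} with $u=t+j$ to the matrices $M_j(P_1),\dots,M_j(P_n)$, which do not depend on $A$. All $J$ conclusions hold with probability at least $1-\sum_je^{-t-j}\ge1-e^{-t}$. They hold for every state $\Sigma$, and in particular for $\Sigma=\sigma^{\otimes k_j}$. By \eqref{lift}, for every $j$ and every $A$ with $\|A\|_1=1$,
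\[
\Big|\frac1n\sum_ig_j(\ip A{P_i})-\E g_j(\ip AP)\Big|\le\eta\,\E g_j(\ip AP)+\frac{147\cdot4^{-j}}{\eta n}\big(t+j+\log2+k_j\log(2m)\big).
\]
Sum over $j$. Since $4^{-j}k_j=3\ell$, the last terms add up to at most
\[
C\,\frac{t+1+J\ell\log(2m)}{\eta n}\lesssim\frac{t+L}{\eta n}.
\]
By Lemma~\ref{coins}, replacing $\sum_jg_j(x)$ by $x^2$ in the other three terms costs at most $6/n$, which is also $\lesssim L/(\eta n)$. This proves the lemma.
\end{proof}

\end{document}
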